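# The Efficiency Boundary of Noisy Quantum State and Process Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy quantum circuits can be learned efficiently when their gates are random and a weak notion of accuracy is used, but the worst case has been expected to be intractable. We show that the worst-case complexity is decided by comparing the noise rate $\gamma$ with the volume growth rate $h$ of the connectivity graph. If $\ln\frac1{1-\gamma}>240h$, every noisy circuit on the graph, of any depth, can be learned in polynomial time from product inputs and single-qubit measurements. The learned channel has relative error $\epsilon$ in the completely positive order, and hence error $\epsilon$ in diamond norm. This covers every constant noise rate on lattices of any fixed dimension, where output states can be learned with the same guarantee. The noise may be gate dependent and weakly non-unital. Conversely, on any graph of maximum degree $\Delta$ with $0<\gamma\le c\,h/\ln(e\Delta/h)$, process tomography requires $\exp(n^{\Omega(1)})$ queries, even for a learner with quantum memory. Noisy process tomography is therefore efficient at every noise rate if and only if the graph grows subexponentially. On every other bounded-degree graph it has a noise threshold, which we locate up to a logarithmic factor.

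## I. Introduction

Quantum state tomography (QST) and quantum process tomography (QPT) reconstruct a device from its measurement statistics. For a general $n$-qubit target, both need exponentially many experiments. A laboratory target has more structure: it is a circuit of local gates, and every qubit is exposed to noise at every step.

Li et al. [1] recently used this structure to learn noisy *random* circuits. They reconstruct the output state in Schatten 2-norm, and they predict an observable on any fixed input with high probability over the circuit. These guarantees do not control the trace distance or the diamond distance. Ref. [1] expects no efficient protocol in the worst case and asks where the efficiency boundaries of QST and QPT lie. It also observes that its own sample bounds vary smoothly with the noise rate, and it leaves gate-dependent noise open.

Results in stronger norms concern restricted families. Noiseless constant-depth circuits and their lattice states are learnable in polynomial time [2–4], as are states of noiseless random brickwork circuits of logarithmic depth [5]. Noiseless circuits of logarithmic depth need exponentially many queries in the worst case [2]. For mixed states, Hu et al. [6] treat shallow preparations that are locally reversible. Liu and Wild [7] treat one-dimensional states and Choi states under an assumed decay of conditional mutual information, and leave the diamond norm open. Li, Ye and Deng [8] prove a polynomial sample bound for depolarized constant-depth sources in one dimension. They also show that two-dimensional sources which may discard qubits can be hard to learn from single copies. This leaves the following question.

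*On which architectures, and at which noise rates, can every noisy circuit be learned efficiently?*

We answer it in terms of the exponential growth rate $h$ of balls in the connectivity graph. When the noise rate is large compared with $h$, all circuits of all depths are learnable in polynomial time to relative error (Theorems 1 and 2). Lattices have $h=0$, so any constant noise suffices there. When the noise rate is small compared with $h$, some circuits of logarithmic depth need stretched-exponentially many queries (Theorem 3).

The closest earlier work is on simulation. Nelson et al. [9], following Ref. [10], sample the output distribution of a *known* noisy lattice circuit beyond a constant depth. We take from them the idea of making a cluster expansion converge by hypercontractivity. Tomography needs more: an expansion of the whole operator, with coefficients that can be measured without knowing the circuit, and control of how their errors affect the reconstruction. We obtain these by taking a logarithm in a commutative algebra of Pauli strings. Our positivity argument adapts the sampling method of Bakshi et al. [11]. At bounded depth we adapt the sewing identity of Huang et al. [2] and the covering schemes of Refs. [3, 4].

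The lower bound uses majority gates against noise, as in Refs. [12, 13]. Its main difficulty is that the learner sees every output qubit, so the circuit must hide its own intermediate results.

## II. Preliminaries and notation

We write $\operatorname{Tr}$ for the trace and $\operatorname{tr}$ for the normalized trace. The operator norm is $\|X\|$, the trace norm is $\|X\|_1$, and $\|X\|_{L^p}=(\operatorname{tr}|X|^p)^{1/p}$. The coefficient of a Pauli string $P$ in $X$ is $X[P]=\operatorname{tr}(PX)$, so $|X[P]|\le\|X\|$. The channel $\mathcal D_S$ replaces the qubits in $S$ by the maximally mixed state, and we omit $S$ when it is the whole system under discussion. All linear maps below preserve Hermiticity.

**Definition 1 (Relative error).** Write $\mathcal M\preceq\mathcal M'$ if $\mathcal M'-\mathcal M$ is completely positive. A channel $\hat{\mathcal C}$ approximates $\mathcal C$ to relative error $\epsilon$ if
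$$(1-\epsilon)\,\mathcal C\preceq\hat{\mathcal C}\preceq(1+\epsilon)\,\mathcal C .$$
For states the condition is $(1-\epsilon)\rho\le\hat\rho\le(1+\epsilon)\rho$.

Under this guarantee, every outcome probability on every input is reproduced within a factor $1\pm\epsilon$. The input may be entangled with a reference and may depend on $\mathcal C$. In particular, $\|\hat{\mathcal C}-\mathcal C\|_\diamond\le\epsilon$ and $\|\hat\rho-\rho\|_1\le\epsilon$.

**Definition 2 (Choi operator).** Let $J(\mathcal M)=\sum_P\mathcal M(P)\otimes P^T$, summed over Pauli strings, and let $\|\mathcal M\|_J=\|J(\mathcal M)\|$.

Since $J(\mathcal D)=I$, the norm $\|\mathcal M\|_J$ is the least $a$ with $\pm\mathcal M\preceq a\mathcal D$. It is submultiplicative, because
$$2(a_1a_2\mathcal D\pm\mathcal M_2\mathcal M_1)=(a_2\mathcal D+\mathcal M_2)(a_1\mathcal D\pm\mathcal M_1)+(a_2\mathcal D-\mathcal M_2)(a_1\mathcal D\mp\mathcal M_1).$$
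For any $n$-qubit state $\sigma$ we also have $\|2^n\mathcal M(\sigma)\|\le\|\mathcal M\|_J$.

**Definition 3 (Growth rate).** Let $\mathbb G$ be an infinite graph of maximum degree $\Delta$, and let $V(r)$ be the largest number of vertices in a ball of radius $r$. Since $V$ is submultiplicative, we may define
$$h=\lim_{r\to\infty}\frac{\ln V(r)}r=\inf_{r\ge1}\frac{\ln V(r)}r .$$

## III. Noisy Quantum Circuit Setup

A device is an $n$-vertex subgraph $G$ of $\mathbb G$ with one qubit per vertex. Distances are measured in $G$, and $B(S,r)$ is the set of sites within distance $r$ of $S$. A set is *$s$-connected* if it is connected by steps of length at most $s$. We study
$$\mathcal C=\mathcal E^{\otimes n}\mathcal C_d\cdots\mathcal E^{\otimes n}\mathcal C_1,\qquad \mathcal E=\lambda\,\mathrm{id}+\gamma\mathcal D,\qquad \lambda=1-\gamma\in(0,1),\tag{1}$$
with arbitrary depth $d\ge1$, together with $\rho=\mathcal C(|0^n\rangle\langle0^n|)$. Each layer $\mathcal C_i$ is a tensor product of one- and two-qubit channels, called gates, on vertices and edges of $G$. The circuit is *$(\kappa,\nu)$-admissible* if every gate $\mathcal G$ is invertible as a linear map and
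$$\|\mathcal G^{-1}\|_\diamond\le\kappa,\qquad\|\mathcal G(I)-I\|\le\nu .$$

Unitary gates have $\kappa=1$ and $\nu=0$. Additional noise can be absorbed into the gates and may differ from gate to gate. The model thus includes coherent errors, invertible Pauli noise whose four probabilities are positive, and depolarizing noise combined with sufficiently weak amplitude damping.

The learner knows the graph and the parameters $\gamma,\kappa$. It does not know the depth, the gates or their positions. Constants and polynomial degrees may depend on $\mathbb G,\gamma,\kappa$, but not on $n$ or $d$.

Our algorithms assume
$$\ln(1/\lambda)>240\,h.\tag{2}$$
For a positive integer $\tau$, set
$$L=5\tau,\qquad r=4L,\qquad W=V(3r),\qquad\eta=100\lambda^{\tau/2}.$$
We fix $\tau$, and then restrict $\nu$, so that
$$\lambda^{\tau/2}W^2\le10^{-6},\qquad\nu\le\frac{\lambda^\tau}{6LW}.\tag{3}$$
The first inequality holds for all large $\tau$ by Eq. (2), since $\ln W=(60h+o(1))\tau$. On $\mathbb Z^D$ with $D$ fixed, one may take $L=O(\gamma^{-1}\log(2/\gamma))$.

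## IV. Noisy Quantum State Tomography

Discarding high-weight Pauli strings does not give a good approximation in trace norm, even for a product of many slightly polarized qubits. We truncate a logarithm of the state instead. The construction applies to $J=2^n\rho$, whose sites form $G$. It also applies to $J=J(\mathcal C)$, whose sites form an output copy and an input copy of $G$ at infinite distance from each other.

**Definition 4 (Nets).** Fix an order on the sites. A *net* is a set of sites with pairwise distances greater than $r$. To obtain the net of a Pauli string, scan its support in order and keep a site unless a site already kept lies within distance $r$. Let $X_N$ be the part of $X$ formed by the strings with net $N$. If $X=X_N$, we call $X$ *homogeneous with label $N$*.

**Definition 5 (Product and cumulants).** For Pauli strings, put $P\star P'=PP'$ if their nets are more than $2r$ apart, and $P\star P'=0$ otherwise. Extend this bilinearly. The *cumulants* of $J$ are the homogeneous parts $K_N$ of $K=\log_\star J$.

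The product is commutative and associative with unit $I$ (Appendix A.1). Traceless operators are nilpotent under it, so $\log_\star$ and $\exp_\star$ are finite power series. The norm
$$\|X\|_*=\sum_Ne^{|N|}\|X_N\|$$
is submultiplicative for $\star$.

Let $t(N)$ be the least size of a $3r$-connected subset of $G$ that contains the positions of all sites of $N$. If there is no such set, put $t(N)=\infty$. Note that $|N|\le2t(N)$.

**Lemma 1 (Cumulant representation).** Assume Eq. (3) and $d\ge L$. For $J=2^n\rho$ or $J=J(\mathcal C)$, and for every site $x$,
$$\sum_{N\ni x}e^{|N|+t(N)}\|K_N\|\le\frac1{8W}.$$
Moreover, $K_N=0$ unless $t(N)<\infty$ and $N$ contains an output site.

Additive errors in the cumulants cause only relative errors in the operator.

**Lemma 2 (Positivity and stability).** Let $K$ be traceless and Hermitian, with $\sum_{N\ni x}e^{|N|}\|K_N\|\le1/(2W)$ for every $x$. Put $J=\exp_\star K$.

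(a) $J$ is a convex combination of products $\prod_i(I+c_iK_{N_i})$ whose factors are positive semidefinite and act on disjoint qubits.

(b) For every traceless Hermitian $\hat K$,
$$\pm(\exp_\star\hat K-J)\le\big(e^{\|\hat K-K\|_*}-1\big)J .$$

These lemmas are proved in Appendices A and B. They lead to the following procedure.

> **Algorithm 1: Cumulant Learning Algorithm**
>
> 1. Set $\ell=\lceil\ln(2n/\epsilon)\rceil$. List the set $\mathcal L$ of non-identity Pauli strings whose nets have $t(N)\le\ell$.
> 2. Measure each output qubit in a random Pauli basis. For a process, use random products of Pauli eigenstates as inputs.
> 3. For every $P\in\mathcal L$, obtain an estimate $\tilde J[P]$ of $J[P]$ to accuracy $\zeta=\epsilon e^{-5\ell}/(16W|\mathcal L|)$. Put $\tilde J=I+\sum_{P\in\mathcal L}\tilde J[P]P$.
> 4. Set $\hat K[P]=(\log_\star\tilde J)[P]$ if $P\in\mathcal L$ acts on an output qubit, and $\hat K[P]=0$ otherwise.
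> 5. Output $\hat K$ as a description of $\hat J=\exp_\star\hat K$.

**Lemma 3 (Learning from cumulants).** Assume Eq. (3) and $d\ge L$, and let $\epsilon,\delta\in(0,1)$. Algorithm 1 uses $(2n/\epsilon)^{O(W)}\log(2/\delta)$ samples and time. With probability at least $1-\delta$, its output describes a state or channel with relative error $\epsilon$. The output is an efficiently samplable mixture of tensor products of states or channels on $O(\log(2n/\epsilon))$ qubits each. The gates need not be invertible.

Circuits of bounded depth need a separate reconstruction, and a local measurement decides which reconstruction to use (Appendix C).

**Theorem 1 (Noisy Quantum State Learning).** Let $\mathbb G=\mathbb Z^D$, and fix $\gamma\in(0,1)$ and $\kappa$. There are a constant $\nu>0$ and an algorithm with the following property. Given copies of the output $\rho$ of any $(\kappa,\nu)$-admissible circuit of any depth, it returns, with probability at least $1-\delta$, a description of a state $\hat\rho$ with
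$$(1-\epsilon)\rho\le\hat\rho\le(1+\epsilon)\rho .$$
It uses single-qubit Pauli measurements, and $\operatorname{poly}(n,1/\epsilon)\log(2/\delta)$ copies and time.

This is consistent with the worst-case lower bound in Ref. [1], which grows exponentially with $d$. That bound counts the copies needed to distinguish two outputs whose distance is exponentially small in $d$. It therefore constrains tomography only at a correspondingly small $\epsilon$.

## V. Noisy Quantum Process Tomography

### A. Noise above the growth rate

For processes, the result holds on every graph that satisfies Eq. (2).

> **Algorithm 2: Quantum Process Learning Algorithm**
>
> 1. Run the local test of Lemma 8 on $\mathcal C(|0^n\rangle\langle0^n|)$. It reports either $d\ge L$ or $d<L'$, where $L'$ is a constant.
> 2. In the first case, run Algorithm 1 on $J(\mathcal C)$.
> 3. In the second case, learn and compose the local maps of Lemma 6.

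**Theorem 2 (Noisy Quantum Process Learning).** Fix $\mathbb G$, $\kappa$ and a rate $\gamma\in(0,1)$ satisfying Eq. (2). There is a constant $\nu>0$ such that, for every $(\kappa,\nu)$-admissible circuit of any depth, Algorithm 2 returns, with probability at least $1-\delta$, a description of a channel $\hat{\mathcal C}$ with
$$(1-\epsilon)\,\mathcal C\preceq\hat{\mathcal C}\preceq(1+\epsilon)\,\mathcal C .$$
It uses product inputs, single-qubit Pauli measurements, and $\operatorname{poly}(n,1/\epsilon)\log(2/\delta)$ queries and time.

For $d\ge L$, Lemma 3 also gives an emulator of the unknown device. The learned channel can be run efficiently on a quantum computer with any input. For product inputs and single-qubit measurements, it can be sampled classically. No description of the circuit is needed for either task.

### B. Noise below the growth rate

On a graph of exponential growth, a circuit can gather fresh input faster than weak noise destroys it.

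**Theorem 3 (Hardness at weak noise).** There is an absolute constant $c>0$ with the following property. Let $\mathbb G$ have $h>0$, and fix
$$0<\gamma\le\frac{c\,h}{\ln(e\Delta/h)}.$$
For all large $n$, there is an $n$-qubit device and a family of circuits of the form (1) on it, with unitary gates and depth $O(\log n)$, such that learning to diamond distance $1/4$ with probability $2/3$ requires at least $\exp(n^{1/200})$ queries.

The bound allows adaptive queries, entangled inputs, quantum memory and access to all output qubits. It holds even if the learner need only predict one fixed single-qubit Pauli observable, to accuracy $1/4$, simultaneously on all computational-basis inputs.

The proof is in Appendix D. Call QPT on $\mathbb G$ *easy at rate $\gamma$* if, for every $\kappa$, all $(\kappa,0)$-admissible circuits can be learned to diamond distance $\epsilon$ with $\operatorname{poly}(n,1/\epsilon)$ queries. Excess depolarizing noise can be absorbed into the gates, so easiness is preserved when $\gamma$ increases in $(0,1)$. Let $\gamma_c(\mathbb G)$ be the infimum of the easy rates.

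**Corollary (Efficiency boundary).** QPT on $\mathbb G$ is easy at every rate $\gamma\in(0,1)$ if and only if $h=0$. If $h>0$, then
$$0<\frac{c\,h}{\ln(e\Delta/h)}\le\gamma_c(\mathbb G)\le1-e^{-240h}<\min\{1,240h\}.$$

**Table I.** Comparison with previous guarantees.

| Work | Target | Depth | Accuracy | Cost |
|---|---|---|---|---|
| Ref. [1] | Noisy random circuits | Logarithmic, or any | Schatten 2-norm, or one observable | Polynomial or quasi-polynomial |
| Ref. [2] | Noiseless circuits | Constant | Diamond norm | Polynomial |
| Ref. [6] | Locally reversible lattice states | Constant | Trace norm | Polynomial |
| Ref. [7] | 1D, decaying conditional mutual information | Not specified | Trace norm of state or Choi state | Polynomial samples |
| Ref. [8] | 1D depolarized states | Constant | Trace norm | Polynomial samples |
| **Theorems 1, 2** | All admissible circuits under Eq. (2); states on lattices | Any | Relative error | Polynomial |
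| **Theorem 3** | Any graph with $h>0$, weak noise | Logarithmic | One observable, all inputs | At least $\exp(n^{1/200})$ |

## VI. Discussion

On a lattice, constant noise makes full tomography efficient without randomness in the gates or a bound on the depth. On a graph of exponential growth, the worst-case query complexity changes from stretched exponential to polynomial as the noise increases.

The results have several limits. The polynomial degree $O(W)$ is large at small $\gamma$, and we make no claim of practicality. In the bounded-depth branch, the output is a valid state or channel, but it is described by a network of local linear maps. We do not show how to compile that description into an efficient physical circuit. The connectivity graph must be known, and only a small constant amount of non-unitality is allowed. It also remains open whether the logarithm in the bounds on $\gamma_c$ can be removed at fixed degree.

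# Appendix

## Appendix A: Structure of the Noisy Circuit

We use three known facts.

**Fact 1 (Hypercontractivity [14]).** If $1<p\le q<\infty$ and $\lambda^2\le(p-1)/(q-1)$, then $\|\mathcal E^{\otimes m}(X)\|_{L^q}\le\|X\|_{L^p}$ for every $m$-qubit operator $X$.

**Fact 2 (Cluster expansion [15]).** Consider a finite set of polymers with a symmetric incompatibility relation, under which each polymer is incompatible with itself. Let $Z$ be the sum of $\prod w(H)$ over all pairwise compatible families. As a formal power series,
$$\log Z=\sum_{k\ge1}\sum_{H_1,\dots,H_k}\varphi(H_1,\dots,H_k)\prod_iw(H_i),$$
where $\varphi$ is symmetric and vanishes unless the incompatibility graph of the tuple is connected. Suppose that $\bar w\ge0$ and $a>0$ satisfy $\sum_{H\text{ incompatible with }H_1}\bar w(H)e^{a(H)}\le a(H_1)$ for all $H_1$. Then, for all $H_1$,
$$\sum_{k\ge1}k\sum_{H_2,\dots,H_k}|\varphi(H_1,\dots,H_k)|\prod_{i\ge2}\bar w(H_i)\le e^{a(H_1)}.$$

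**Fact 3 (Connected sets [16]).** In a graph of maximum degree at most $b$, at most $(eb)^j$ connected sets of size $j$ contain a given vertex.

### 1. Nets

For a net $N$, let $N^+$ consist of $N$ and all sites within distance $r$ of an earlier site of $N$. Induction along the order shows that a Pauli string $P$ has net $N$ exactly when
$$N\subseteq\operatorname{supp}P\subseteq N^+ .$$
The projection $\Pi_N:X\mapsto X_N$ is therefore a tensor product. It acts as $\mathrm{id}-\mathcal D$ on each site of $N$, as $\mathrm{id}$ on $N^+\setminus N$, and as $\mathcal D$ elsewhere. Its norm on every $L^p$, with or without ancillas, is at most $2^{|N|}$. Also $\sum_N\Pi_N=\mathrm{id}$.

If $N$ and $N'$ are more than $2r$ apart, then $N^+$ and $N'^+$ are disjoint, and their union is $(N\cup N')^+$. The strings with net $N\cup N'$ are then exactly the products of a string with net $N$ and a string with net $N'$. It follows that a multiple $\star$-product of strings, however bracketed, is their ordinary product when their nets are pairwise more than $2r$ apart, and is zero otherwise. This proves the algebraic properties stated in Section IV.

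### 2. One block of layers

**Lemma 4.** Assume Eq. (3). Let $\mathcal B$ consist of $T$ consecutive noisy layers, with $L\le T\le2L$. For all nets $N,N'$ in $G$,
$$\|\Pi_{N'}\mathcal B\,\Pi_N\|_J\le\eta^{|N|+|N'|}.$$

*Proof.* Put $k=|N|+|N'|$. If $k=0$, the map is $\mathcal D$. Otherwise let $\Omega=B(N\cup N',r+2L)$, so that $m=|\Omega|\le kW$. Gates not contained in $\Omega$ lie outside the backward light cone of $N'^+$ and may be deleted. The map then factors as a map on $\Omega$ tensored with $\mathcal D$. We may therefore work on $\Omega$, with $g\le2LWk$ gates.

*Separating the non-unital part.* Write each gate as $\mathcal G_0+\mathcal G_1$, where $\mathcal G_1(X)=(\mathcal G(I)-I)\operatorname{tr}X$. Then $\mathcal G_0$ is unital and trace preserving. With any ancilla, $\mathcal G$ has norm $1$ on $L^1$ and at most $1+\nu$ on $L^\infty$, and hence at most $1+\nu$ on every $L^p$ by interpolation. The map $\mathcal G_1$ has norm at most $\nu$, so $\mathcal G_0$ has norm at most $1+2\nu$.

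By duality, the same bounds hold for the transposed maps $\mathcal M^T(X)=\mathcal M^\dagger(X^T)^T$. These satisfy
$$J(\mathcal M_3\mathcal M_2\mathcal M_1)=(\mathcal M_3\otimes\mathcal M_1^T)J(\mathcal M_2),\qquad\mathcal E^T=\mathcal E,\qquad\Pi_N^T=\Pi_N .$$
Expand $\mathcal B=\sum_F\mathcal B_F$, where $F$ is the set of gates replaced by $\mathcal G_1$ and all other gates are replaced by $\mathcal G_0$.

*Weight in the light cones.* Suppose first that $|N'|\ge k/2$. The balls $B(v,T)$, $v\in N'$, are disjoint. At least $k'=\max\{0,|N'|-|F|\}$ of them contain no gate of $F$.

Start with a string of net $N'$ and evolve it backwards. The maps $\mathcal G_0^\dagger$ and $\mathcal E$ preserve tracelessness. Hence, for each of these $k'$ balls, every string present after $j$ layers acts nontrivially on $B(v,j)$. We may therefore multiply any noise layer in $\Pi_{N'}\mathcal B_F$ by the projection onto Pauli weight at least $k'$, without changing the map. The modified noise layer has norm at most $\lambda^{k'}$ on $L^2$.

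*The norm estimate.* Write $\mathcal B_F=\mathcal A_5\mathcal A_4\mathcal A_3\mathcal A_2\mathcal A_1$, where $\mathcal A_4$ has $T-4\tau\ge\tau$ layers and each other factor has $\tau$ layers. Insert the weight projections into $\mathcal A_4$. Put $p=1+\lambda^{-2\tau}\ge W$ and $p'=1+\lambda^{2\tau}$, and note that $\|J(\mathrm{id})\|_{L^{p'}}=4^{m/p}$.

The Choi operator of $\Pi_{N'}\mathcal B_F\Pi_N$ is obtained from $J(\mathrm{id})$ by the following four maps. Apart from the norms of their gates:

1. $\mathcal A_3\otimes\mathcal A_2^T$ is a contraction from $L^{p'}$ to $L^2$, by $\tau$ applications of Fact 1 on $2m$ qubits.
2. $\mathcal A_4\otimes\mathrm{id}$ has norm at most $\lambda^{\tau k'}$ on $L^2$.
3. $\mathcal A_5\otimes\mathcal A_1^T$ is a contraction from $L^2$ to $L^p$, again by Fact 1.
4. $\Pi_{N'}\otimes\Pi_N$ has norm at most $2^k$ on $L^p$.

On $2m$ qubits, $\|X\|\le4^{m/p}\|X\|_{L^p}$. Since $m/p\le k$, we obtain
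$$\|\Pi_{N'}\mathcal B_F\Pi_N\|_J\le32^k\,\lambda^{\tau(k/2-|F|)}\,\nu^{|F|}(1+2\nu)^{g-|F|}.$$
If instead $|N|>k/2$, evolve strings of net $N$ forwards, make $\mathcal A_2$ the long factor, and use $\mathcal A_4\otimes\mathcal A_3^T$ and $\mathrm{id}\otimes\mathcal A_2^T$ in the first two steps. The same bound results.

Summing over $F$ and using Eq. (3) gives
$$32^k\lambda^{\tau k/2}(1+3\nu\lambda^{-\tau})^g\le(32e\lambda^{\tau/2})^k\le\eta^k.\qquad\square$$

### 3. Proof of Lemma 1

Write $\mathcal C=\mathcal B_M\cdots\mathcal B_1$, where each block has between $L$ and $2L$ layers. A *history* is a sequence of nets $H=(N_0,\dots,N_M)$, viewed as a set of space-time points $(v,j)$. Define
$$\mathcal C_H=\Pi_{N_M}\mathcal B_M\Pi_{N_{M-1}}\cdots\mathcal B_1\Pi_{N_0}.$$
Put $w(H)=J(\mathcal C_H)$ for a process, and $w(H)=2^n\mathcal C_H(|0^n\rangle\langle0^n|)$ for a state. Then $J=\sum_Hw(H)$ and $w(\emptyset)=I$. Since the $\Pi_N$ are projections, Lemma 4 and submultiplicativity give
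$$\|w(H)\|\le\eta^{|H|}.$$
The operator $w(H)$ is homogeneous. Its label is $N_M$ on the output, together with $N_0$ on the input in the process case. If $H\ne\emptyset$ and $N_M=\emptyset$, then $w(H)=0$, because $\mathcal D\mathcal B_j=\mathcal D$ and $\mathcal D\Pi_N=0$ for $N\neq\emptyset$.

Call $(u,i)$ and $(v,j)$ adjacent if $|i-j|\le1$ and $\operatorname{dist}(u,v)\le3r$. Each point is adjacent to at most $3W$ points, including itself. Call two histories compatible if no point of one is adjacent to a point of the other. For compatible histories we claim that
$$w(H\cup H')=w(H)\star w(H').\tag{A1}$$

To see this, expand $\mathcal C_{H\cup H'}$ in Pauli strings at every block boundary. Each string factors uniquely as $P_jP_j'$, with nets $N_j$ and $N_j'$. Both $P_{j-1}$ and the light cone of $P_j$ through $\mathcal B_j$ lie within distance $r+2L=3r/2$ of $N_{j-1}\cup N_j$. The same holds for the primed strings, and the two regions are disjoint. Thus
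$$\operatorname{tr}\big[P_jP_j'\,\mathcal B_j(P_{j-1}P_{j-1}')\big]=\operatorname{tr}\big[P_j\mathcal B_j(P_{j-1})\big]\,\operatorname{tr}\big[P_j'\mathcal B_j(P_{j-1}')\big].$$
The expectation $\langle0^n|P_0P_0'|0^n\rangle$ factors as well. Summing over the strings proves Eq. (A1).

Take as polymers the connected histories with $N_M\ne\emptyset$. Decomposing histories into components shows that $J$ is their partition function in the $\star$-algebra. The weights commute and are nilpotent, so they may be substituted into the formal identity of Fact 2.

A nonzero term indexed by $(H_1,\dots,H_k)$ is homogeneous, and its label $N$ is the union of the individual labels. This label contains an output site. The union of the $H_i$ is connected, so its projection to $G$ is $3r$-connected. Hence both $|N|$ and $t(N)$ are at most $\sum_i|H_i|$.

Now put $\bar w(H)=(e^2\eta)^{|H|}$ and $a(H)=|H|$. Eq. (3) gives $\eta\le10^{-4}W^{-2}$. By Fact 3, for every space-time point $y$,
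$$\sum_{H\ni y}\bar w(H)e^{|H|}\le\sum_{j\ge1}(3e^4W\eta)^j\le\frac1{8W}.$$
At most $3W|H_1|$ points are adjacent to $H_1$, so the hypothesis of Fact 2 holds. If a term has a label containing $x$, one of its $k$ polymers contains the boundary point corresponding to $x$. Therefore
$$\sum_{N\ni x}e^{|N|+t(N)}\|K_N\|\le\sum_{H_1\ni x}\bar w(H_1)e^{|H_1|}\le\frac1{8W}.\qquad\square$$

## Appendix B: Learning from Cumulants

### 1. Proof of Lemma 2

Let $X$ be zero, or Hermitian and homogeneous with label $N\ne\emptyset$ and $\|X\|\le e^{-|N|}$. We show that $(I+X)\star J\ge0$ by a random procedure modeled on Ref. [11].

For a set of sites $Y$, put $K^Y=\sum_{N'\cap Y=\emptyset}K_{N'}$. The procedure maintains an expression
$$(I+X_1)\star\cdots\star(I+X_j)\star(I+X)\star\exp_\star K^Y\tag{B1}$$
whose expectation does not change. It starts with $j=0$ and $Y=\emptyset$. Writing $N_i$ and $N$ for the current labels of $X_i$ and $X$, it preserves two conditions:

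* $\|X_i\|\le1$ and $B(N_i,2r)\subseteq Y$ for each $i$, and all the labels $N_i,N$ are pairwise more than $2r$ apart.
* Either $X=0$ or $\|X\|\le e^{-|B(N,2r)\setminus Y|/W}$.

The second condition holds initially because $|B(N,2r)|\le W|N|$.

If $X\neq0$ and $B(N,2r)\subseteq Y$, append $X$ to the list of $X_i$ and set $X=0$. If $X=0$ and $Y$ contains every site, stop. Otherwise choose $x\notin Y$, taking $x\in B(N,2r)$ when $X\neq0$.

Let $N'$ range over the nets that contain $x$, avoid $Y$, and have $K_{N'}\ne0$. The $\star$-product of any two such $K_{N'}$ is zero, and so is each $X\star K_{N'}$. Consequently
$$(I+X)\star\exp_\star K^Y=\Big(I+X+\sum_{N'}K_{N'}\Big)\star\exp_\star K^{Y\cup\{x\}} .$$
Put $q_{N'}=e^{|N'|}\|K_{N'}\|$ and $q=\sum q_{N'}\le1/(2W)$. Add $x$ to $Y$. Replace $X$ by $K_{N'}/q_{N'}$ with probability $q_{N'}$, and by $X/(1-q)$ with probability $1-q$. This preserves the expectation of Eq. (B1).

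In the first case the new $X$ has norm $e^{-|N'|}$, and its label avoids every $B(N_i,2r)$. In the second case a nonzero $X$ grows by a factor at most $e^{1/W}$, while $|B(N,2r)\setminus Y|$ falls by one. Both conditions are therefore preserved.

When the procedure stops, Eq. (B1) is an ordinary product of positive semidefinite operators on disjoint qubits. Starting from $X=0$ proves (a). Starting from suitable positive and negative multiples of a Hermitian homogeneous $X$ with label $N$ gives
$$\pm X\star J\le e^{|N|}\|X\|\,J .$$
Now $\exp_\star\hat K-J=E\star J$, where $E=\exp_\star(\hat K-K)-I$ satisfies $\|E\|_*\le e^{\|\hat K-K\|_*}-1$. Summing the last inequality over the parts $E_N$ proves (b). $\square$

### 2. Sample complexity and runtime: proof of Lemma 3

*The list.* Each string in $\mathcal L$ lies within distance $r$ of a $3r$-connected set of size at most $\ell$, in one or both copies of $G$. It has weight at most $2W\ell$. By Fact 3, $|\mathcal L|\le n\ell(eW)^\ell16^{W\ell}$. The list can be generated in time $(2n/\epsilon)^{O(W)}$ by growing connected sets one site at a time.

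*The data.* We use the estimator of Ref. [17]. Prepare qubit $v$ in the eigenstate of a uniformly random $A_v\in\{X,Y,Z\}$ with a uniformly random sign $s_v$. Measure a uniformly random $A_v'$ at the output, with result $o_v=\pm1$. The variable
$$\prod_{v\in\operatorname{supp}P}3s_v\mathbf 1[A_v=P_v]\prod_{v\in\operatorname{supp}Q}3o_v\mathbf 1[A'_v=Q_v]$$
has mean $\operatorname{tr}[Q\,\mathcal C(P)]=J[Q\otimes P^T]$ and magnitude at most $3^{2W\ell}$. For a state, keep only the second product. By Hoeffding's inequality, $O(3^{4W\ell}\zeta^{-2}\log(2|\mathcal L|/\delta))$ experiments suffice for step 3. Assume from now on that this step succeeds.

*The logarithm.* Fix $P\in\mathcal L$ with net $N$. The $2r$-connected components of $N$ give a factorization $P=P_1\star\cdots\star P_j$ with $j\le2\ell$. All subproducts belong to $\mathcal L\cup\{I\}$. A subproduct can be written as a $\star$-product of strings only by grouping its factors $P_i$. The projection $\pi$ onto the span of the $2^j$ subproducts is therefore an algebra homomorphism. In particular, $(\log_\star\tilde J)[P]$ can be computed inside this span in time $2^{O(\ell)}$.

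The subproducts have distinct nets contained in $N$. Lemma 1 thus gives $\|\pi K\|_*\le|N|/(8W)\le\ell$, so $\|\exp_\star(-\pi K)\|_*\le e^\ell$. Also $\|\pi(\tilde J-J)\|_*\le(2e)^{2\ell}\zeta$. Hence
$$\pi\tilde J=\pi J\star(I+Z),\qquad\|Z\|_*\le e^{5\ell}\zeta\le\tfrac12 .$$
Taking logarithms gives
$$e^{|N|}\,\big|(\log_\star\tilde J)[P]-K[P]\big|\le\|\log_\star(I+Z)\|_*\le2e^{5\ell}\zeta .$$

*The total error.* Strings with no output site have $K[P]=\hat K[P]=0$. The other strings in $\mathcal L$ contribute at most $\epsilon/(8W)$ to $\|\hat K-K\|_*$. By Lemma 1, nets with $t(N)>\ell$ contribute at most $2ne^{-\ell}/(8W)\le\epsilon/(8W)$. Therefore $\|\hat K-K\|_*\le\epsilon/(4W)$, and Lemma 2(b) gives $\pm(\hat J-J)\le\epsilon J$.

The operator $\hat K$ itself satisfies the hypothesis of Lemma 2, so part (a) applies to $\hat J$. Each factor $I+c_i\hat K_{N_i}$ acts on at most $2W\ell$ qubits. Since $N_i$ contains an output site, $\hat K_{N_i}$ has zero partial trace over the outputs. Each factor is thus a rescaled state or the Choi operator of a channel. Inputs outside the factors are discarded, and outputs outside them are maximally mixed. The sampling procedure takes $O(n)$ steps, each involving matrices of polynomial size. $\square$

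## Appendix C: Circuits of Bounded Depth

In Lemmas 5–7, assume $d\le d_0$ for a constant $d_0$. The letter $C$ denotes constants depending only on $\mathbb G,\gamma,\kappa,d_0$. The inverse $\mathcal C^{-1}$ is a circuit of trace-preserving local maps of bounded diamond norm. Two light-cone facts follow.

* If $E$ acts on $S$, then $\mathcal CE\mathcal C^{-1}$ and $\mathcal C^{-1}E\mathcal C$ act on $B(S,d_0)$. Their diamond norms are at most $C^{|S|}\|E\|_\diamond$, since all gates outside the light cone cancel.
* The marginal of $\mathcal C^{\pm1}(X)$ on $S$ is a linear function, of norm at most $C^{|S|}$, of the marginal of $X$ on $B(S,d_0)$. Equivalently, the adjoints enlarge supports by at most $d_0$.

**Lemma 5 (Local perturbations).** If $E$ acts on $S\neq\emptyset$, then $\pm\mathcal CE\preceq C^{|S|}\|E\|_\diamond\,\mathcal C$.

*Proof.* Write $\mathcal CE=E'\mathcal C$, where $E'$ acts on $S'=B(S,d_0)$. As a map on $S'$, it satisfies $\|E'\|_J\le4^{|S'|}\|E'\|_\diamond$. Hence $\pm E'\mathcal C\preceq C^{|S|}\|E\|_\diamond\mathcal D_{S'}\mathcal C$. Since $\mathcal E\succeq\gamma\mathcal D=\gamma\mathcal D\mathcal E$, the last noise layer gives $\mathcal D_{S'}\mathcal C\preceq\gamma^{-|S'|}\mathcal C$. $\square$

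### 1. Processes

**Lemma 6.** An admissible circuit with $d\le d_0$ can be learned to relative error $\epsilon$, with probability $1-\delta$, in polynomial time from $O(n^2\epsilon^{-2}\log(2n/\delta))$ of the experiments in Appendix B.2.

*Proof.* We use the sewing identity of Ref. [2] with linear maps in place of unitaries. Add a second register of $n$ qubits. Let $\mathcal S_v$ swap the two copies of qubit $v$, and put
$$\mathcal W_v=(\mathcal C^{-1}\otimes\mathrm{id})\,\mathcal S_v\,(\mathcal C\otimes\mathrm{id}).$$
These maps commute and square to the identity. Each acts on $B(v,d_0)$ and the second copy of $v$. Since $\mathcal C^{-1}$ preserves the trace,
$$\operatorname{Tr}_1\circ\prod_v\mathcal W_v=\mathcal C\circ\operatorname{Tr}_2 .\tag{C1}$$

Let $\mathcal M_v$ be the reduced channel of $\mathcal C$ from $B(v,d_0)$ to $B(v,2d_0)$, with all other inputs maximally mixed. The second light-cone fact gives it a left inverse of norm at most $C$. Taking marginals in the definition of $\mathcal W_v$ gives
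$$(\mathcal M_v\otimes\mathrm{id})\mathcal W_v=\mathcal S_v(\mathcal M_v\otimes\mathrm{id}).$$
Thus $\mathcal W_v=(\mathcal M_v^+\otimes\mathrm{id})\mathcal S_v(\mathcal M_v\otimes\mathrm{id})$, where $\mathcal M_v^+$ is the Moore–Penrose inverse in the Pauli basis. The least singular value of $\mathcal M_v$ is at least $1/C$, so this formula is Lipschitz near $\mathcal M_v$.

Estimate all entries of these constant-size real matrices to accuracy $\zeta$, and apply the formula. Restore trace preservation by setting the row of the identity string to its known value. This gives maps $\hat{\mathcal W}_v=\mathcal W_v(\mathrm{id}+E_v)$ with $\|E_v\|_\diamond\le C\zeta$. Output
$$\hat{\mathcal C}(X)=\operatorname{Tr}_1\Big[\Big(\prod_v\hat{\mathcal W}_v\Big)(X\otimes I/2^n)\Big],$$
with any fixed order of the factors.

Move every $\mathcal W_u$ to the left of the error factors. Because the $\mathcal W_u$ commute, $E_v$ is conjugated only by the boundedly many that overlap it. Expanding the error factors and using Eq. (C1), we get
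$$\hat{\mathcal C}=\mathcal C+\sum_{F\neq\emptyset}\mathcal CE_F .$$
Here $F$ ranges over sets of sites, $E_F$ acts on at most $C|F|$ qubits, and $\|E_F\|_\diamond\le(C\zeta)^{|F|}$. By Lemma 5, the relative error is at most $(1+C\zeta)^n-1\le\epsilon$ for $\zeta=\epsilon/(2Cn)$. In particular, the trace-preserving map $\hat{\mathcal C}$ is completely positive. $\square$

### 2. States

**Lemma 7.** If $\mathbb G=\mathbb Z^D$, the conclusion of Lemma 6 also holds for $\rho$, given only copies of $\rho$.

*Proof.* We use local resets on a lattice covering, following Refs. [3, 4]. Put $a=2d_0$ and $b=(D+3)a$. For $j=0,\dots,D$, let $T_j$ consist of the sites whose coordinates are all at distance greater than $a$ from $jb+(D+1)b\mathbb Z$. This is a union of boxes of bounded size, more than $2a$ apart.

There is no sequence $v_0,\dots,v_D$ with $v_j\notin T_j$ and $\operatorname{dist}(v_j,v_{j+1})\le a$. Otherwise two of its terms would violate their conditions in the same coordinate, which would imply $b\le2a+Da$.

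Let $\omega=|0^n\rangle\langle0^n|$, and let $\mathcal R_S$ reset $S$ to $|0\rangle$. For a box $T$, the map $\mathcal P_T=\mathcal C\,\mathcal R_{B(T,d_0)}\,\mathcal C^{-1}$ has three properties:

1. It preserves the trace, acts on $B(T,a)$, and has real Pauli matrix entries bounded by $C$.
2. Its adjoint sends strings with support $S$ to operators supported in $B(S,a)\setminus T$.
3. It fixes the marginal of $\rho$ on $B(T,2a)$.

Estimate this marginal to accuracy $\zeta$. A linear program of constant size finds a map $\hat{\mathcal P}_T$ that satisfies the first two properties exactly and fixes the estimate up to $C\zeta$.

Compose these maps in $D+1$ layers, one for each $T_j$. Maps within a layer have disjoint supports. By the second property and the covering argument, the adjoint of the composite sends every operator to a multiple of $I$. The composite therefore sends every state to the same trace-one operator $\hat\rho$. This is our output.

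To analyze it, apply the composite to $\rho$. Then $\hat\rho=\mathcal C\big(\prod_T\mathcal P_T'(\omega)\big)$, where $\mathcal P_T'=\mathcal C^{-1}\hat{\mathcal P}_T\mathcal C$ acts on $U=B(T,3d_0)$. Put $E_T=(\mathcal P_T'-\mathrm{id})\mathcal R_U$. The second light-cone fact gives
$$\|E_T\|_\diamond=\big\|\operatorname{Tr}_{U^c}\mathcal C^{-1}(\hat{\mathcal P}_T-\mathrm{id})(\rho)\big\|_1\le C\zeta .$$
The map $\mathcal P_T'-E_T$ fixes $\omega$ exactly.

Expand the product according to the set $F$ of boxes at which $E_T$ is chosen. Maps outside the forward light cone of $F$ can be applied first, and they fix $\omega$. At most $C|F|$ maps remain. Hence $\hat\rho=\rho+\sum_{F\neq\emptyset}\mathcal CE_F(\omega)$, with $E_F$ bounded as in Lemma 6. There are at most $(D+1)n$ boxes, so Lemma 5 completes the proof. $\square$

### 3. Unknown depth

**Lemma 8.** Assume Eq. (2). There are constants $L'\ge L$ and $\nu>0$ for which the following holds. From $O(\log(2/\delta))$ copies of the output $\rho$ of a $(\kappa,\nu)$-admissible circuit, one can report either "$d\ge L$" or "$d<L'$", and the report is true with probability at least $1-\delta$.

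*Proof.* Fix a site $v$. Let $\mu$ be the maximum of $|\operatorname{Tr}(Q\rho)|$ over the non-identity strings $Q$ on $B(v,L)$.

Suppose $d<L$. The observable $O=(\mathcal C^{-1})^\dagger(Z_v)$ is supported on $B(v,L)$, has bounded norm, and satisfies $\operatorname{Tr}(O\rho)=1$ and $\operatorname{tr}[O\,\mathcal C(I)]=0$. Telescoping over its light cone shows that the marginal of $\mathcal C(I/2^n)$ on this ball is within $O(\nu)$ of maximally mixed. Thus $|\operatorname{tr}O|\le1/2$ for small $\nu$. Expanding $O$ in Pauli strings gives $\mu\ge c_1$, where $c_1>0$ depends only on $\mathbb G,\gamma,\kappa,L$.

Choose $\tau'\ge\tau$ satisfying the first inequality of Eq. (3), and so large that $2\eta'\le c_1/3$. Primes denote the constants associated with $\tau'$. Decrease $\nu$ so that Eq. (3) holds at both scales.

Suppose $d\ge L'$, and let $\mathcal B$ be the last $L'$ layers. Both $Q$ and $\mathcal B^\dagger(Q)$ are supported in $B(v,2L')$, where nets at the new scale have at most one point. Summing Lemma 4 over the possible input nets gives
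$$\mu\le\eta'+W'\eta'^2\le2\eta'\le c_1/3 .$$

Estimate $\mu$ within $c_1/4$. Report "$d<L'$" if the estimate is at least $2c_1/3$, and report "$d\ge L$" otherwise. $\square$

*Proof of Theorems 1 and 2.* Apply Lemma 8 with failure probability $\delta/2$. If it reports $d\ge L$, apply Lemma 3. Otherwise apply Lemma 7 or Lemma 6 with $d_0=L'$. Use failure probability $\delta/2$ in this second stage as well. $\square$

## Appendix D: Sample Complexity Lower Bound in the Worst Case

We build a circuit in which one secret input polarizes one output qubit. Majority gates sustain the polarization. Parity gates make it almost invisible on any input chosen without knowledge of the secret. A third gadget uses the noise to erase intermediate results.

Put $\alpha=h/(2\ln(e\Delta/h))$. Since $h\le\ln\Delta$, we have $\alpha\le1$. The inequality $\ln(2x)<x$ gives $\alpha\ln(e\Delta/\alpha)<h$. The hypothesis of Theorem 3 is $0<\gamma\le2c\alpha$.

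### 1. A tree inside the graph

**Lemma 9.** Let $q=\lfloor\alpha R/12\rfloor$. For all large $R$, the graph $\mathbb G$ contains a rooted tree of height at most $R$, with all leaves at the same depth, of the following form. There are $12q$ depths at which every vertex has two children, and every other internal vertex has one child.

*Proof.* We use the signature argument of Ref. [18]. Some ball of radius $R$ has at least $e^{hR}$ vertices. Pruning its breadth-first tree gives a tree with at least $e^{hR}/(R+1)$ leaves, all at one depth.

Call a set $S$ of depths a *signature* of $v$ if some subtree rooted at $v$ has all its leaves at the bottom, branches in two at all its vertices with depth in $S$, and branches nowhere else. Subsets of signatures are signatures. Give $S$ the weight $\Delta^{|S|}$.

We claim that the signatures of $v$ have total weight at least the number of leaves below $v$. This holds for a leaf. A signature of a child of $v$ is a signature of $v$. If $S$ is shared by $j\ge2$ children, then $S\cup\{\operatorname{depth}(v)\}$ is also a signature of $v$. Together the two have weight $(1+\Delta)\Delta^{|S|}\ge j\Delta^{|S|}$. The claim follows by induction.

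Sets of size at most $\alpha R$ have total weight at most $(e\Delta/\alpha)^{\alpha R}$. This is less than $e^{hR}/(R+1)$ for large $R$, so the root has a signature of size $12q$. $\square$

The tree has at most $(R+1)2^{12q}$ vertices. Choose the largest $R$ for which this number is at most $n$, and pad the device with idle qubits. Then $R=O(\log n)$ and $2^{12q}=n^{1-o(1)}$.

Number the branching depths from the bottom. For $1\le j\le4q$, call the vertices at the $3j$-th branching depth the *nodes of level $j$*. Such a node has $8^j$ leaves below it. For $j\ge2$, it has eight *successors* at level $j-1$, at a common distance $\ell_j$, and $\sum_j\ell_j\le R$. The paths to its successors form its *cell*.

### 2. Majority and parity

For $f$ equal to three-bit majority or parity, define the unitary
$$U_f|a_1,a_2,a_3\rangle=|f(a_1,a_2,a_3),\,a_1\oplus a_2,\,a_1\oplus a_3\rangle .$$
Fix an exact implementation by two-qubit gates on a three-vertex path, with the first qubit in the middle. For parity, use only CNOT gates. We call the first output the *signal* and the other two the *garbage*. A Bloch vector $(x,y,z)$ is *aligned* if $\sqrt{x^2+y^2}\le z/2$.

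**Lemma 10.** Let $\gamma$ be below a suitable absolute constant. Feed three copies of an aligned state into a noisy implementation, and let $z'$ be the $Z$ expectation of the signal.

(a) For majority, the signal is aligned and $z'\ge0.99z$. If $z<1/2$, then $z'\ge5z/4$.

(b) For parity with $z\ge1/2$, the signal is aligned and $z'\ge z/5$.

*Proof.* We have $U_f^\dagger X_1U_f=X^{\otimes3}$ and $U_f^\dagger Z_1U_f=(-1)^f$. The ideal signals for majority and parity are therefore
$$\Big(x^3,\ \tfrac12(3x^2y+y^3),\ \tfrac12(3z-z^3)\Big)\qquad\text{and}\qquad(x^3,\,-y^3,\,z^3).$$
In both cases the transverse length is at most $(x^2+y^2)^{3/2}\le z^3/8$.

The noisy and ideal channels are $O(\gamma)$ apart in diamond norm, and they agree on $I/8$. The input is within trace norm $3\sqrt{x^2+y^2+z^2}\le4z$ of $I/8$. Noise thus changes the output Bloch vector by at most $z/100$ for small $\gamma$.

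For majority, $z'\ge z(3-z^2)/2-z/100$, and the transverse length is at most $0.135z$. For parity with $z\ge1/2$, we get $z'\ge0.96z^3$ and transverse length at most $0.165z^3$. These bounds give both claims. $\square$

### 3. Erasing a qubit with unitary gates

Idling for $O(\log n)$ layers suppresses garbage only by an inverse polynomial factor. The following gadget suppresses it much further.

**Lemma 11.** Let $g$ be the root of a tree of height at most $R$, with $m$ other vertices and at most two children per vertex. There is a circuit of at most $16R+3$ unitary layers on this tree whose noisy channel $\mathcal Q$ satisfies
$$\|\mathcal Q-\mathcal Q\mathcal D_g\|_\diamond\le4(1-\gamma^2)^m .$$

*Proof.* The unitary $U=\prod_{a\ne g}\mathrm{CNOT}_{a\to g}$ can be implemented in $4R$ layers. First accumulate parities towards the root, and then undo the gates that do not target $g$.

Apply, in order, an idle layer, $U$, $U$, a Hadamard on $g$, $U$, $U$, and another Hadamard on $g$. The ideal circuit is the identity.

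Regard each noise location as applying a uniformly random Pauli with probability $\gamma$, and condition on the set of locations that are hit. All gates are Clifford, so the errors can be moved to the start. The conditional channel applies a uniformly random element of the group, modulo phases, that these moved errors generate.

An $X_a$ error just before the first $U$ becomes $X_a$, while one just after it becomes $X_aX_g$. If both locations are hit for some $a$, the group contains $X_g$. The locations around the third $U$ give $Z_g$ in the same way. Except with probability at most $2(1-\gamma^2)^m$, the group contains both. The conditional channel is then unchanged by applying $\mathcal D_g$ first. $\square$

### 4. The circuit

Choose one node of level $j_*\in(3q,4q]$, where $j_*$ is fixed below, and call it *active*. Recursively declare three successors of each active node to be active, down to level $q$. The qubits at the active nodes of level $q$ are the *secret qubits*, and they are the initial signals.

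For a Pauli string $s$ on the secret qubits and a bit $b$, define $\mathcal C_{s,b}$ as follows.

1. The first layer applies $s$.
2. Perform steps $j=q+1,\dots,j_*$. In step $j$, at every active node of level $j$, use SWAP gates within its cell to bring the three incoming signals to the node and its two children. Apply majority or parity, simultaneously at all these nodes, leaving the signal at the node. If $j\le2q$, move the two garbage qubits to two inactive successors.
3. After step $2q$, apply Lemma 11 to every garbage qubit produced so far, using the entire subtree below it. These gadgets run in parallel with the remaining steps.
4. Stop immediately after the gate of step $j_*$, and absorb $X^b$ on the final signal into the last layer.

Routing in step $j$ takes $O(\ell_j)$ layers. Pad the step to $C_1(\ell_j+\lceil R/q\rceil)$ layers, for a large absolute constant $C_1\ge19$. Even with $j_*=4q$, the total depth is at most $8C_1R$.

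The erasure subtrees are disjoint from one another and from all cells of later steps. Each has at least $8^q$ non-root vertices. Steps $2q+1,\dots,3q$ last at least $C_1R$ layers, so the gadgets finish in time. The noise is identical on all qubits, so the SWAP gates only relabel qubits.

It remains to choose the gates and $j_*$. Follow the Bloch vector of the signals when they start in $|0\rangle$, continuing the recursion through level $4q$. Call a level *strong* if its gate receives signals with $z\ge1/2$. Use parity at the strong levels $j\le2q$, and majority at all other levels. By Lemma 10, the signals remain aligned.

Noise outside the three-qubit gates only rescales the Bloch vector. If $c$ is small enough and $R$ is large, the product of all these factors is at least
$$\lambda^{8C_1R}\ge(5/4)^{-q/2}.$$
Let $p$ be the number of parity levels. Since $z\le1$ after level $2q$, Lemma 10 gives
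$$1\ge5^{-p}\,(5/4)^{q-p}\,(5/4)^{-q/2},\qquad\text{so}\qquad p\ge q/17 .$$

Some level in $(3q,4q]$ is strong. Otherwise, consider the last strong level, or the start if there is none. Its output has $z\ge1/10$, and at least $q$ levels follow, none of them strong. The final value would then be at least $\frac1{10}(5/4)^{q/2}>1$.

Take $j_*$ to be a strong level in $(3q,4q]$. On the computational-basis input $s|0^n\rangle$, the final signal satisfies
$$(-1)^b\langle Z\rangle\ge0.49 .\tag{D1}$$

### 5. Proof of Theorem 3

Let $\mathcal C_*$ be the channel that first replaces all secret qubits by maximally mixed qubits and then applies $\mathcal C_{s,b}$. It does not depend on $s$. It does not depend on $b$ either: the three-qubit gates are unital and act only on signals, so the final signal is maximally mixed and uncorrelated with everything else.

Consider an active node of level $2q$. Let $\mathcal F$ be the channel from the secret qubits below it to its signal, with $s=I$ and with the garbage traced out. The adjoint of a noisy majority gate sends a traceless operator on the signal to a traceless operator. The adjoint of a noisy parity gate sends each of $X,Y,Z$ on the signal to a multiple of a string of weight three, because its implementation is Clifford.

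By induction on the level, for $P\in\{X,Y,Z\}$, every string in $\mathcal F^\dagger(P)$ has weight at least $3^p$. The first noise layer damps all these strings, and the adjoint of the remaining channel is a contraction in operator norm. Hence
$$\operatorname{tr}|\mathcal F^\dagger(P)|\le\|\mathcal F^\dagger(P)\|_{L^2}\le\lambda^{3^p}.$$

Write $\mathcal F_s(X)=\mathcal F(sXs)$, using the part of $s$ below this node. For any state $\sigma$ of these qubits and any reference, expanding the signal in Pauli matrices gives
$$\big\|\big((\mathcal F_s-\mathcal F\mathcal D)\otimes\mathrm{id}\big)(\sigma)\big\|_1\le\sum_{P\in\{X,Y,Z\}}\operatorname{Tr}\big[(s\,|\mathcal F^\dagger(P)|\,s\otimes I)\,\sigma\big].$$
Averaging over a uniformly random $s$ replaces $s|\mathcal F^\dagger(P)|s$ by $\operatorname{tr}|\mathcal F^\dagger(P)|\cdot I$. The average of the right side is therefore at most $3\lambda^{3^p}$.

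Now use Lemma 11 to insert $\mathcal D$ on all garbage qubits after step $2q$. The resulting channel depends on $s$ only through the channels $\mathcal F_s$, which act on disjoint inputs. Replacing them one at a time by $\mathcal F\mathcal D$ produces $\mathcal C_*$. Thus, for every state $\sigma$ that does not depend on $s$,
$$\mathbb E_s\big\|\big((\mathcal C_{s,b}-\mathcal C_*)\otimes\mathrm{id}\big)(\sigma)\big\|_1\le3n\lambda^{3^p}+4n(1-\gamma^2)^{8^q}\le\beta,$$
where $\beta=7n\exp(-\gamma^2\,3^{q/17})$.

We finish with a hybrid argument [19]. Suppose a learner makes $N_{\rm data}$ queries. Let $\sigma_{s,b}$ be its final state with oracle $\mathcal C_{s,b}$, and let $\sigma_*$ be its final state with oracle $\mathcal C_*$. In the $i$-th hybrid, answer the first $i$ queries with $\mathcal C_*$ and the others with $\mathcal C_{s,b}$. Adjacent hybrids differ in one query, whose input does not depend on $s$. Therefore
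$$\mathbb E_s\|\sigma_{s,b}-\sigma_*\|_1\le N_{\rm data}\,\beta .$$

By Eq. (D1), anyone who knows $s$ can read off $b$ from a successful hypothesis. This holds for both learning tasks in Theorem 3. Success probability $2/3$ thus forces $\|\sigma_{s,0}-\sigma_{s,1}\|_1\ge2/3$ for every $s$, and so $N_{\rm data}\ge1/(3\beta)$.

Finally, $3^{q/17}=n^{(\log_23)/204-o(1)}$ and $(\log_23)/204>1/200$. Hence $N_{\rm data}\ge\exp(n^{1/200})$ for all large $n$. $\square$
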